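# Medians and the Hardness of Generating Relaxed Synthetic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ullman and Vadhan showed that, if one-way functions exist, no polynomial-time differentially private algorithm produces a synthetic database preserving all two-way marginals of binary data. A common relaxation is to produce several synthetic databases and answer each query by their median. We determine the exact width of marginals at which this relaxation becomes hard. For two-way marginals, we give a polynomial-time private algorithm that reaches any inverse-polynomial error from polynomially many rows. For three-way marginals, assuming one-way functions, no such algorithm reaches a certain constant error. The earlier method for medians requires an inapproximability factor above two, which constraints on three bits do not provide.

We also consider arbitrary monotone rules for aggregating the rows. Assuming one-way functions, with $d$ attributes, no such rule allows efficient private release of marginals of width $\omega(\log d)$ with error $d^{-\gamma}$, for any constant $\gamma>0$. At width $O(\log d)$, these rules can simulate every efficient summary.

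## 1. Introduction

A curator holds a table $D\in(\{0,1\}^d)^n$, with one row per person, and wants to publish its statistics. Among the most useful statistics are the *$k$-way marginals*, which give the fraction of rows satisfying a conjunction of at most $k$ literals. *Differential privacy* [5] asks that changing one row have little effect on the distribution of what is published.

*Synthetic Data.* A convenient thing to publish is another table with nearly the same marginals. Such a table can be generated privately in time exponential in $d$ [1, 2]. Building on Dwork et al. [6], Ullman and Vadhan [20] proved that polynomial time is impossible already for two-way marginals, if one-way functions exist. The obstacle is the format, since a list of noisy answers is easy to compute. Recent work extends their lower bound to coresets [10] and identifies tractable query families [11].

*Previous Results on Relaxed Synthetic Data.* Ullman and Vadhan suggested that a slightly more general format might escape their theorem, perhaps even for marginals of all widths. In *relaxed synthetic data*, the analyst applies the query to every published row and combines the resulting bits by a monotone rule. The main example is a median over several synthetic databases, as used in [8, 18]. Dwork, Nikolov and Talwar [7] name medians as one of two reasons that their algorithm for marginals avoids the lower bound. The other is that their rows come from a larger universe.

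Theorem 5.3 of [20] rules out medians when the queries express a constraint satisfaction problem that is hard to approximate within a factor greater than two. This covers predicates of a sufficiently large constant arity. It leaves two-way and three-way marginals open, because Zwick's algorithm [21] approximates all Boolean problems of arity three within a factor of two. For general monotone rules, Theorem 5.7 of [20] gives hardness for 3-CNF formulas with $\omega(\log d)$ clauses, and does not address marginals.

*Our Results.* Unless parameters are given, *efficient* means polynomial in $d$, and *private* means $(O(1),o(1/n))$-differentially private. First, the hardness of two-way marginals does not extend to medians.

**Theorem 1.1.** *For $\varepsilon,\alpha,\beta\in(0,1)$, there is an $\varepsilon$-differentially private sanitizer, running in time $\mathrm{poly}(n,d,1/\alpha)$, that outputs $O(d^3)$ synthetic databases of $O(1/\alpha)$ rows each. With probability $1-\beta$, their medians answer all two-way marginals within $\alpha$, provided that $n$ is at least a sufficiently large constant times $d^2\log(2d/\beta)/(\alpha\varepsilon)$.*

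The algorithm only post-processes estimates of the marginals, so it can also be combined with estimators that need fewer rows. Our main theorem shows that width two is the limit.

**Theorem 1.2.** *There is a constant $\alpha>0$ such that, if one-way functions exist, no efficient private sanitizer outputs medians of synthetic data that are $\alpha$-accurate for three-way marginals.*

The constant comes from a compactness argument, and we do not estimate it. For general aggregation rules, the dividing line is at logarithmic width.

**Theorem 1.3.**

1. *Assume that one-way functions exist, and let $\gamma>0$ be constant and $k=\omega(\log d)$. No efficient private sanitizer outputs relaxed synthetic data that is $d^{-\gamma}$-accurate for $k$-way marginals.*
2. *Consider any family of predicates that each depend on $O(\log d)$ attributes. An efficient sanitizer for this family, with an efficient evaluator, can be converted into one that outputs relaxed synthetic data, with the same privacy and accuracy.*

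Part 1 treats simpler queries than [20, Theorem 5.7], but needs polynomially small error where that theorem allows constant error. By Part 2, lowering the width to $O(\log d)$ in either result would require proving hardness for all efficiently evaluated formats.

*Techniques.* The algorithm uses the Fréchet bounds. If each column has its ones packed at the top or at the bottom, then any two columns overlap as much or as little as their sums allow. Such extremal couplings are familiar in probability (see [14]). We use them as counterweights that move each median onto a prescribed value.

The lower bounds follow [6, 20] in filling the database with PCP encodings of signed messages. Consider a parity test on three bits, and suppose each of its four accepting patterns has frequency about $1/4$ in the data. By Håstad's analysis [12], a synthetic database that reveals no signature gives these patterns average frequency about $1/8$. So at most about half of them reach $1/4$.

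Half, however, is all that a median needs, and half can be attained. On a tripartite system, give the three parts the values $\pm X$, $\pm Y$ and $\pm XY$, with random signs, where $X,Y$ are independent uniform signs. We therefore study the case of equality, in which nearly every tested triple is uniform on four patterns. We construct 51 overlapping tests for which this cannot happen simultaneously unless a signature can be decoded.

The construction uses smooth and layered PCPs [4, 15] and direct sums of proofs, as in [3]. To obtain an explicit decoder, we prove a version of the Feige–Kilian repetition lemma [9]. Theorem 1.3(1) combines this decoder with the graph test of Samorodnitsky and Trevisan [19], analyzed as in [13].

## 2. Preliminaries

### 2.1. *Sanitizers*

For a predicate $c$, let $c(D)$ be the fraction of rows of $D$ that satisfy it. A *sanitizer* maps $D$ to a summary, and a deterministic *evaluator* answers queries from the summary. In asymptotic statements, $n=n(d)$ is efficiently computable, polynomially bounded, and tends to infinity.

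**Definition 2.1.** *(Privacy and Accuracy)* A sanitizer $\mathcal A$ is *$(\varepsilon,\delta)$-differentially private* if
$$\Pr[\mathcal A(D)\in S]\le e^\varepsilon\Pr[\mathcal A(D')\in S]+\delta$$
for all events $S$ and all $D,D'$ differing in one row. It is *$\alpha$-accurate* for a family of predicates if, for every $D$, with probability at least $1/2$, each predicate $c$ in the family is answered within $\alpha$ of $c(D)$.

The following two formats are from [20].

**Definition 2.2.** *(Medians of Synthetic Data)* The summary is a list of databases $\hat D_1,\dots,\hat D_\ell$ over $\{0,1\}^d$. The answer to $c$ is a median of the values $c(\hat D_i)$. That is, at least half of the values are no smaller than the answer, and at least half are no larger.

Our results hold for every way of choosing among medians.

**Definition 2.3.** *(Relaxed Synthetic Data)* The summary is a sequence of $\hat n=\hat n(d)$ rows $\hat x_i\in\{0,1\}^d$. The answer to $c$ is $f(c(\hat x_1),\dots,c(\hat x_{\hat n}),c)\in[0,1]$, where $f$ is fixed in advance and is monotone in its first $\hat n$ arguments.

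### 2.2. *Hardness of Sanitizing*

One-way functions yield a stateless signature scheme that is existentially unforgeable under chosen-message attack [17]. Generate keys with security parameter $\kappa$, and let $C$ be the circuit that verifies signed $\kappa$-bit messages. Call an input accepted by $C$ a *witness*.

Let $d$ be a fixed power of $\kappa$, and let $\mathit{Enc}$ be a polynomial-time map with $d$-bit outputs. Sign $n$ independent uniform messages to obtain witnesses $w_1,\dots,w_n$. The *signed database* $D$ has rows $\mathit{Enc}(C,w_i,i)$. The next lemma is the argument of [6, 20].

**Lemma 2.4.** *If $\mathcal A$ is efficient and private, then a polynomial-time algorithm given $C$ and $\mathcal A(D)$ finds a witness with probability $o(1)$.*

*Proof.* By unforgeability, it finds a witness for a new message with negligible probability. If row $i$ is replaced by zeros, its input is independent of the $i$th message, so it outputs that message with probability at most $2^{-\kappa}$. By privacy, the probability on $D$ is at most $e^\varepsilon2^{-\kappa}+\delta$. The sum over $i$ is $o(1)$. □

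## 3. Decoding Witnesses from Parity Tests

We use the PCP theorem in the following form.

**Theorem 3.1** ([20, Theorem 3.5 and its proof]). *There are constants $r$ and $\rho>0$, and polynomial-time algorithms for the following tasks.*

1. *Map a circuit $C$ to a system of constraints, each on $r$ Boolean variables.*
2. *Map a witness for $C$ to an assignment that satisfies every constraint.*
3. *Map any assignment that violates less than a $\rho$ fraction of the constraints to a witness for $C$.*

Fix this system for a satisfiable $C$. All other parameters in this section are constants.

### 3.1. *Repetition with an Efficient Decoder*

A *question* is a sequence $e_1,\dots,e_M$ of independent uniform constraints. An *answer* gives a satisfying assignment to each $e_i$ separately. A *probe* is a sequence $(i_1,X_1),\dots,(i_m,X_m)$, where the indices are distinct and uniform, and $X_j$ is a uniform variable of $e_{i_j}$. Its *outcome* $o\in\{0,1\}^m$ lists the values that the answer gives to these occurrences of variables.

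A *strategy* is an explicit table specifying a distribution on answers for each question. Its *predictability* is $\mathbb E\max_b\Pr[o=b\mid\text{probe}]$.

**Lemma 3.2.** *For every $\zeta>0$, there are $M,m$ and a polynomial-time algorithm that finds a witness from any strategy of predictability at least $\zeta$.*

*Proof.* Let $H_j$ denote the first $j$ pairs of the probe, and put
$$p_j(b)=\Pr[o_1\cdots o_j=b\mid H_j],\qquad Z_j=\mathbb E\sum_{b\in\{0,1\}^j}p_j(b)^2 .$$
For each $j<m$, history $H_j$, string $b$ and unused index $i$, define an assignment $G_i$. Its value on $X$ is a bit $\sigma$ maximizing $p_{j+1}(b\sigma)$ when the next pair is $(i,X)$. There are polynomially many such assignments, each computable in polynomial time. We try to decode them all. Suppose this fails, so that each violates at least a $\rho$ fraction of the constraints.

Fix $j$ and $b$, and condition on $H_j$. Let $E$ be the event $o_1\cdots o_j=b$, and let $p=p_j(b)$. The constraints at unused indices are independent and uniform. Hence the functions $\Pr[E\mid e_i]-p$ are mutually orthogonal projections of $1_E$, and their squared norms sum to at most one. For a uniform unused $i$, this gives
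$$\mathbb E\,\big|\Pr[E\mid e_i]-p\big|\le\xi:=(M-m)^{-1/2}.\tag{1}$$

Draw the next pair $(i,X)$. Let $s$ and $t$ be the sum and the maximum of $p_{j+1}(b0)$ and $p_{j+1}(b1)$. Since $s$ is the conditional expectation of $\Pr[E\mid e_i]$ given $(i,X)$, we have $\mathbb E|s-p|\le\xi$.

If $G_i$ violates $e_i$, it disagrees with the answer on at least one of the $r$ variables. Therefore, using (1),
$$\mathbb E\,t=\Pr[E\text{ and }o_{j+1}=G_i(X)]\le p-\frac{\rho p-\xi}{r}.$$
It follows that
$$\mathbb E\sum_\sigma p_{j+1}(b\sigma)^2\le\mathbb E[st]\le p\,\mathbb E\,t+\xi\le(1-\rho/r)p^2+2\xi .$$
Summing over $b$ and averaging over $H_j$ gives $Z_{j+1}\le(1-\rho/r)Z_j+2^{j+1}\xi$. Thus $Z_m\le(1-\rho/r)^m+2^{m+1}\xi$, which is less than $\zeta^2$ if we choose $m$ and then $M$ large enough. But the predictability is at most $\sqrt{Z_m}$, a contradiction. □

### 3.2. *Layered Long Codes*

A *chain* consists of $J$ independent questions, a probe for each, and four distinct uniform positions $j_1,\dots,j_4\in[J]$. For $0\le a\le4$, its *vertex at layer $a$* records $j_1,\dots,j_a$, the probes at these positions, and the questions at all other positions. A *label* of this vertex consists of an $m$-bit string at each probed position, an answer at each other position, and a *salt* in $\mathbb Z_R$. There are polynomially many vertices, each with a bounded number of labels.

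Let $v,u$ be the vertices of one chain at layers $a\le b$. The projection $\pi$ maps labels of $v$ to labels of $u$ by replacing the answers at $j_{a+1},\dots,j_b$ with their outcomes. Through Theorem 3.1(2), a witness and a salt determine an *honest label* for every vertex. Honest labels respect all projections.

Let $Q_v$ be the set of $\pm1$-valued functions on the labels of $v$. A *correlated triple* for $(v,u)$ consists of uniform $x\in Q_u$, uniform $y\in Q_v$, and
$$z=(x\circ\pi)\,y\,\mu ,$$
where each coordinate of $\mu$ is independently $-1$ with probability $\nu$. We write $\bar f$ for the mean of a function $f$.

**Lemma 3.3.** *For all $\nu\in(0,1/2)$ and $\eta>0$, there are $M,m,J$ such that, for every constant $R$, a polynomial-time decoder has the following property. Its input is $C$, a layer $a<4$, and a function $h_v:Q_v\to\{-1,0,1\}$ for each vertex at that layer.*

*Let $v,u$ be the vertices of a random chain at layers $a<b$. Let $f:Q_u\to[-1,1]$ and $g:Q_v\to[-1,1]$ be random functions, with $f$ independent of $v$ given $u$. Draw a correlated triple with fresh randomness. If the decoder finds no witness, then*
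$$\big|\mathbb E[f(x)g(y)h_v(z)-\bar f\,\bar g\,\bar h_v]\big|\le\eta .$$

*Proof.* For a set $S$ of labels of $v$, let $\pi_\oplus S$ be the set of labels with an odd number of preimages in $S$. By Fourier expansion, the expectation in the statement equals
$$\mathbb E\sum_{S\ne\emptyset}\hat f(\pi_\oplus S)\,\hat g(S)\,\hat h_v(S)\,(1-2\nu)^{|S|}.$$
If its absolute value exceeds $\eta$, then Cauchy–Schwarz and Parseval give
$$\mathbb E\sum_{S\ne\emptyset}\hat f(\pi_\oplus S)^2\,\hat h_v(S)^2\,(1-2\nu)^{2|S|}>\eta^2.\tag{2}$$
Choose $K$ with $(1-2\nu)^{2K}\le\eta^2/3$, and $J$ with $4K/(J-4)\le\eta^2/3$. Sets with $|S|>K$ contribute at most $\eta^2/3$ to (2).

Given $v$, two distinct labels have the same projection with probability at most $4/(J-4)$, since a position where they differ must be newly probed. So a fixed element of a set of size at most $K$ is alone in its fiber except with probability $\eta^2/3$. Sets with $0<|S|\le K$ and $\pi_\oplus S=\emptyset$ therefore contribute at most $\eta^2/3$. The remaining sets contribute at least $\eta^2/3$.

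Label $v$ by choosing $S$ with probability $\hat h_v(S)^2$ and then a uniform element of $S$. Use an arbitrary label for the empty set and for any leftover probability. Label $u$ in the same way from $f$, which by hypothesis can be sampled from $u$ alone. These labels respect $\pi$ with probability at least $\zeta=\eta^2/(3K)$.

Fix all of the chain except the question and probe at position $j_b$, keeping this probability at least $\zeta$. Now $v$ is determined by that question, and $u$ by that probe. The answer at position $j_b$ in the label of $v$ is then a strategy of predictability at least $\zeta$. It is computable from the functions $h_v$. The decoder tries every $b$ and all of the polynomially many fixings, and applies Lemma 3.2. □

## 4. Hardness of Sanitizing Three-Way Marginals as Medians

### 4.1. *Flat Triples*

For three $\pm1$-valued random variables, let $q_p$ be the probability of the pattern $p\in\{\pm1\}^3$. Define
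$$\psi(q)=q\,(q-1/4)^2,\qquad \Psi=\sum_p\psi(q_p).$$
The triple is *flat* if $\Psi=0$, that is, if it divides the probability space into four cells of mass $1/4$.

Consider a finite family of $\pm1$-valued variables on one probability space, arranged in ten groups. The groups $L_4,L_3,L_2$ have $1,5,6$ members respectively. For every three-element set $\{i,j,l\}\subseteq[7]$ there are 19 *triangles*, each with one member in each of $T_i,T_j,T_l$. The triangles share no members, and together they make up the groups $T_1,\dots,T_7$.

The *marked triples* are the triangles, together with all triples $(A,B,B')$ in which $A$ is in the first group and $B,B'$ are two members of the second group of one of the 16 pairs
$$(L_4,L_3),\quad(L_3,L_2),\quad(L_3,T_i),\quad(L_2,T_i)\qquad(i\in[7]).\tag{3}$$

**Lemma 4.1.** *There is an absolute constant $c_0\in(0,1]$ such that, for every joint distribution of these variables, the average of $\Psi$ over the marked triples is at least $c_0$.*

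*Proof.* The average is continuous on the compact simplex of joint distributions. So it suffices to show that the marked triples cannot all be flat.

Write $X\sim Y$ if $X=Y$ almost surely or $X=-Y$ almost surely. Call $X$ *balanced* if $\mathbb EX=0$. On four equal cells there are three balanced variables up to sign, and the product of any two is the third. We first note three consequences of $(A,B_i,B_j)$ being flat for all $i\ne j$.

(a) *At most four of the $B_i$ are unbalanced.* Choose signs so that each event $E_i=\{B_i=-1\}$ has mass at most $1/2$. Suppose $B_i,B_j$ are both unbalanced. Then each of $E_i,E_j$ is null or is one cell of $(A,B_i,B_j)$. They must be two different cells, since otherwise $A$ alone would have to distinguish three cells. So these events are pairwise disjoint and have mass $1/4$.

(b) *At most one $B_i$ satisfies $B_i\sim A$.* Two such variables would leave at most two cells.

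(c) *If $A,B_i,B_j$ are balanced and $B_i,B_j\not\sim A$, then $B_iB_j\sim1$ or $B_iB_j\sim A$.* This follows from the description of the balanced variables on four cells.

Now suppose that every marked triple is flat. By (a), some $A'\in L_3$ is balanced. By (a) and (b), some $A\in L_2$ is balanced and has $A\not\sim A'$.

Call a member of $T_i$ *exceptional* if it is unbalanced or equivalent to $A$ or $A'$. Each $T_i$ has at most six exceptional members. For any two other members $B,B'$, applying (c) to both $A$ and $A'$ gives $B\sim B'$. So the unexceptional members of $T_i$ are all equivalent to one balanced variable $P_i$.

At most 18 of the 19 triangles for $\{i,j,l\}$ contain an exceptional member. Hence $(P_i,P_j,P_l)$ is flat for all distinct $i,j,l$. In particular, no three of $P_1,\dots,P_7$ are equivalent. Choose $P_i\not\sim P_j$. Every $P_l$ is equivalent to $P_i$, $P_j$ or $P_iP_j$. Seven variables thus fall into three classes of size at most two, which is impossible. □

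### 4.2. *A Hard-to-Sanitize Distribution*

Set $\nu=\eta=c_0/10^4$ and $R=\lceil2/\nu^3\rceil$, and take $M,m,J$ from Lemma 3.3. We identify bits with signs.

*Columns and rows.* An *entry* is a tuple of seven *blocks* $(v_t,x_t)$, where $v_t$ is a vertex and $x_t\in Q_{v_t}$. Put two entries in the same class if they differ by negating some of the vectors $x_t$. The database has one column for each class, associated with a fixed representative. Every row then defines a unique $\pm1$-valued function $F$ on entries that is odd in each $x_t$. Each condition of the form $F(\text{entry})=\sigma$ is a literal.

The row $\mathit{Enc}(C,w,i)$ is given by
$$F\big((v_t,x_t)_{t\le7}\big)=\prod_{t=1}^7x_t(\lambda(v_t)),$$
where $\lambda$ is the honest labeling for the witness $w$ and the salt $i\bmod R$. There are polynomially many columns, and we pad their number to a fixed power $d$ of $\kappa$. Let $D$ be the resulting signed database.

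*Tests.* A *shape* assigns a layer to each of the seven blocks. We reuse the names of the ten groups. Shape $L_a$ has layer $a$ in every block. Shape $T_i$ has layer 1 in block $i$ and layer 0 elsewhere. There are 51 tests, each specified by three shapes:

- a *pair test* $(U,V,V)$ for each of the 16 pairs $(U,V)$ in (3);
- a *triangle test* $(T_i,T_j,T_l)$ for each of the 35 triples $i<j<l$.

In every block of a test, two shapes have the same layer $a$, and the remaining one has a layer $b\ge a$. Ties are broken in a fixed way. The block is *active* if $b>a$. A pair test has seven active blocks, and a triangle test has three.

To run a test, treat the blocks independently. In each block, draw a chain, take its vertices $v,u$ at layers $a,b$, and draw a correlated triple. Give $(u,x)$ to the shape at layer $b$, and give $(v,y)$ and $(v,z)$ to the other two. This produces three entries. Given the chains, each entry on its own has independent uniform vectors. The *decoupled* test uses the same chains but draws all vectors independently.

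For a database $B$ and three entries, let $q_p(B)$ be the fraction of rows whose values on the entries form the pattern $p$. This is a three-way marginal, or is identically zero. Call $p$ *even* if $p_1p_2p_3=1$. A *random query* is obtained by running a uniformly chosen test and choosing a uniform even pattern. Define
$$\mathrm{score}(B)=\Pr_{\text{random query}}\big[q_p(B)\ge1/4-4\nu\big].$$

### 4.3. *Main Hardness Result*

**Lemma 4.2.** *Let $n\ge R$. If the medians of $\hat D_1,\dots,\hat D_\ell$ answer all three-way marginals of $D$ within $\nu$, then some $\hat D_i$ has score at least $(1-\nu)/2$.*

*Proof.* Fix a test, its chains and an even pattern $p$. A row of $D$ reads one noise coordinate in each block. If none of the seven is $-1$, its pattern is uniform among the even patterns. Thus $\mathbb E\,q_p(D)\ge(1-7\nu)/4\ge1/4-2\nu$.

Rows with different salts read different coordinates of every $x$, $y$ and $\mu$, so their patterns are independent. At most a $2/R$ fraction of ordered pairs of rows share a salt. Hence $\mathrm{Var}\,q_p(D)\le2/R\le\nu^3$. By Chebyshev's inequality, $q_p(D)\ge1/4-3\nu$ with probability at least $1-\nu$.

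For each such query, the median is at least $1/4-4\nu$, so at least half of the databases reach that value. The average score is therefore at least $(1-\nu)/2$. □

**Lemma 4.3.** *A polynomial-time algorithm finds a witness from $C$ and any database $B$ with $\mathrm{score}(B)>1/2-3\nu$.*

*Proof.* For rows $F_1,\dots,F_j$ of $B$, with $1\le j\le3$, define functions on entries by
$$I^\sigma(e)=1[F_1(e)=\dots=F_j(e)=\sigma],\qquad\sigma=\pm1 .$$
Fixing six blocks of the argument of $I^+$, $I^-$ or $I^+-I^-$, and a layer for the seventh block, gives a family $(h_v)$ as in Lemma 3.3. There are polynomially many such families, and we run the decoder on all of them. Suppose it finds no witness. We bound the score in four steps, writing $q_p=q_p(B)$.

*Step 1: even and odd patterns have nearly equal moments.* For tested entries $e_1,e_2,e_3$ and independent uniform rows $F_1,\dots,F_j$,
$$q_p^{\,j}=\mathop{\mathbb E}_{F_1,\dots,F_j}\prod_{s=1}^3I^{p_s}(e_s).\tag{4}$$
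Consequently,
$$\sum_pp_1p_2p_3\,q_p^{\,j}=\mathop{\mathbb E}_{F_1,\dots,F_j}\prod_{s=1}^3(I^+-I^-)(e_s).$$
Condition on the rows and on all blocks except one active block. The three factors become functions $f_u(x),g_v(y),h_v(z)$. They are odd, so they have mean zero. By Lemma 3.3, every test satisfies
$$\Big|\mathbb E\sum_pp_1p_2p_3\,q_p^{\,j}\Big|\le\eta\qquad(j=1,2,3).\tag{5}$$

*Step 2: pair tests can be decoupled.* In a pair test, replace the correlated triple by independent vectors, one block at a time. Condition on the rows and on the other blocks. Since every block is active, Lemma 3.3 shows that each replacement changes the expectation of (4) by at most $\eta$. There are seven blocks and eight patterns, and
$$\Psi=\sum_pq_p^3-\tfrac12\sum_pq_p^2+\tfrac1{16}.$$
So decoupling changes $\mathbb E\Psi$ by at most $84\eta$.

*Step 3: some test is not flat.* Draw one chain for each of the seven blocks. Using these chains throughout, run every triangle test 19 times independently. Also draw $1,5,6$ independent uniform entries of shapes $L_4,L_3,L_2$ respectively. Evaluating all these entries on a uniform row of $B$ gives a family of variables as in Lemma 4.1.

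Each triangle is distributed as a triangle test. Every other marked triple is distributed as a decoupled pair test. Indeed, two members of $T_i$ come from different runs, so they are independent and uniform given the chains.

Taking expectations in Lemma 4.1, some triangle test or decoupled pair test has $\mathbb E\Psi\ge c_0$. By Step 2 and the nonnegativity of $\Psi$, a uniformly chosen test satisfies
$$\mathbb E\Psi\ge(c_0-84\eta)/51.\tag{6}$$

*Step 4: bounding the score.* Put $\phi(q)=4q-\psi(q)$. For all $q\in[0,1]$,
$$1[q\ge1/4-4\nu]\le\phi(q)+20\nu .$$
To see this, note that $\phi\ge0$ on $[0,1]$ and $\phi\ge1$ on $[1/4,1]$. On $[1/4-4\nu,1/4]$, we have $4q\ge1-16\nu$ and $\psi(q)\le4\nu$.

The polynomial $\phi$ is cubic, has no constant term, and has coefficients of total absolute value less than 6. Also $\sum_p\phi(q_p)=4-\Psi$. By (5) and (6),
$$\begin{aligned}
\mathrm{score}(B)&\le\tfrac18\,\mathbb E\sum_p(1+p_1p_2p_3)\,\phi(q_p)+20\nu\\
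&\le\frac12-\frac{c_0-84\eta}{408}+\eta+20\nu\ \le\ \frac12-3\nu .
\end{aligned}$$
The last step uses $c_0=10^4\nu$ and $\eta=\nu$. □

*Proof of Theorem 1.2.* Let $\alpha=\nu$, and run the supposed sanitizer on $D$. With probability at least $1/2$, its output is accurate. Lemma 4.2 then gives a database of score at least $(1-\nu)/2>1/2-3\nu$. Applying Lemma 4.3 to every database in the output finds a witness in polynomial time. This contradicts Lemma 2.4. □

The proof uses only that the medians do not underestimate the marginals by more than $\alpha$. It also applies to weighted medians whose weights do not depend on the query.

## 5. Hardness of Sanitizing Wide Marginals with General Aggregators

We find a frequent conjunction that no synthetic row satisfies. As in [20, Theorem 5.7], the aggregator then cannot distinguish the data from a database on which that conjunction never holds.

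*Proof of Theorem 1.3(1).* Suppose the sanitizer $\mathcal A$ outputs $\hat n\le d^b$ rows. Choose a constant integer $w\ge2$ with
$$\gamma(w^2-2)/(4w+2)>b+1 .$$
Apply Lemma 3.3 with $\nu=1/(2w^2)$, $\eta=2^{-w^2}$ and $R=1$. Construct the signed database $D$ as in Section 4.2, but with one block per entry. A row now gives an odd function $F_v$ on each $Q_v$. Call the row *undecodable* if the decoder finds no witness from its functions at layer 0.

Consider the following test. Draw a vertex $u$ at layer 1. Draw $v_1,\dots,v_w$ independently from the distribution of the layer-0 vertex given $u$, with projections $\pi_j$. Choose uniform $x_1,\dots,x_w\in Q_u$ and $y_j\in Q_{v_j}$. Set $z_{ij}=(x_i\circ\pi_j)y_j\mu_{ij}$, with independent noise. A row passes if
$$F_u(x_i)\,F_{v_j}(y_j)\,F_{v_j}(z_{ij})=1\qquad\text{for all }i,j\in[w].\tag{7}$$
Every row of $D$ passes with probability at least $1-w^2\nu=1/2$.

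We claim that an undecodable row passes with probability at most $2^{1-w^2}$. Its passing probability is the average, over sets $S\subseteq[w]^2$, of the expected product of the left sides of (7) indexed by $S$. Suppose $S$ is nonempty, say $(1,1)\in S$. The product has the form $f(x_1)g(y_1)F_{v_1}(z_{11})$. Here $f$ collects the factors $F_u(x_1)$ and $F_{v_j}(z_{1j})$ with $j\ne1$, and $g$ collects the rest.

The function $f$ is determined by $u$ and $(v_j,y_j,\mu_{1j})_{j\ne1}$, so it is independent of $v_1$ given $u$. Since $F_{v_1}$ has mean zero, Lemma 3.3 bounds the expectation by $\eta$. The empty set contributes $2^{-w^2}$ to the average, and the claim follows.

Now draw a random conjunction $c$. Run the test independently
$$t=\lfloor\gamma\log_2d/(4w+2)\rfloor$$
times. In each run, prescribe uniform values for the $2w$ literals $F_u(x_i)$ and $F_{v_j}(y_j)$, and prescribe for each $F_{v_j}(z_{ij})$ the value required by (7). The width of $c$ is $O(\log d)$, which is at most $k$ for large $d$. A row that passes with probability $s$ satisfies $c$ with probability $(2^{-2w}s)^t$.

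Put $\theta=2^{-(2w+1)t}\ge d^{-\gamma/2}$. Then $\mathbb E\,c(D)\ge\theta$, so $c(D)\ge\theta/2$ with probability at least $\theta/2$. An undecodable row satisfies $c$ with probability at most $\theta\,2^{(2-w^2)t}=O(\theta d^{-b-1})$.

Let $D'$ be the all-zero database, and run $\mathcal A$ independently on $D$ and $D'$. With probability $1-o(1)$, all rows of $\mathcal A(D)$, $\mathcal A(D')$ and $D'$ are undecodable. For $\mathcal A(D)$ this is Lemma 2.4. For the other two it follows from unforgeability, since they are computed without any signatures. Both outputs are accurate with probability at least $1/4$. Fix an outcome in which all these events hold.

A union bound over at most $2\hat n+1$ distinct rows gives a conjunction $c$ that has $c(D)\ge\theta/2$ and vanishes on all of them. Both outputs answer it by $f(0,\dots,0,c)$. Since $c(D')=0$, one of the two answers has error at least $\theta/4$. This exceeds $d^{-\gamma}$ for large $d$, a contradiction. □

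## 6. Positive Results

### 6.1. *Efficient Medians for Two-Way Marginals*

The *overlap* of two columns is the number of rows in which both equal 1. Medians can realize any pairwise feasible overlaps, even when no single database has them all.

**Lemma 6.1.** *Let $0\le a_i\le N$ and $b_{ij}$, for $1\le i<j\le d$, be integers with*
$$\max(0,a_i+a_j-N)\le b_{ij}\le\min(a_i,a_j).\tag{8}$$
*In time $\mathrm{poly}(d,N)$, one can construct $O(d^3)$ databases, each with $N$ rows and column sums $a_1,\dots,a_d$, such that $b_{ij}$ is the unique median overlap of columns $i$ and $j$, for all $i<j$.*

*Proof.* Partition the pairs of columns into $d$ matchings according to $i+j\bmod d$. For each matching, build an *anchor* database with the prescribed column sums and with overlap $b_{ij}$ on each pair of that matching. This is possible by (8), because the pairs are disjoint. Let $\Delta_{ij}$ be the number of anchors with overlap above $b_{ij}$, minus the number with overlap below it. Then $|\Delta_{ij}|\le d$.

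For $s\in\{\pm1\}^d$, define a database $E_s$. Column $i$ has its ones in the first $a_i$ rows if $s_i=1$, and in the last $a_i$ rows otherwise. The overlap of columns $i,j$ is the upper bound in (8) when $s_is_j=1$, and the lower bound when $s_is_j=-1$.

Take $d$ columns of a Hadamard matrix of order $h$, where $d\le h<2d$. For each matching and each $l\in[d]$, make a modified copy of this matrix. For every pair $i<j$ of the matching with $|\Delta_{ij}|\ge l$, overwrite column $j$ by $-\mathrm{sgn}(\Delta_{ij})$ times column $i$. These pairs get inner product $-h\,\mathrm{sgn}(\Delta_{ij})$, and all other pairs remain orthogonal. The rows of the $d^2$ copies form a multiset $\mathcal S$ of sign vectors with
$$\sum_{s\in\mathcal S}s_is_j=-h\Delta_{ij}\qquad\text{for all }i<j.\tag{9}$$

Output $E_s$ for every $s\in\mathcal S$, together with $h$ copies of every anchor. Fix a pair $i<j$. Call $E_s$ *high* if $s_is_j=1$, and *low* otherwise. Call an anchor *high*, *low* or *exact* by comparing its overlap with $b_{ij}$.

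By (9), there are equally many high and low databases. At least one database is exact. So fewer than half of the overlaps exceed $b_{ij}$, and fewer than half fall below it. □

*Proof of Theorem 1.1.* Let $p_i$ be the frequency of $x_i=1$, and $p_{ij}$ the frequency of $x_i=x_j=1$. Put $\tau=\alpha/8$. For $n$ as in the theorem, the Laplace mechanism [5] estimates all these numbers within $\tau$ with probability $1-\beta$, and is $\varepsilon$-differentially private. The rest is post-processing.

Let $N=\lceil1/\tau\rceil$. Clip the estimates to $[0,1]$ and round them to fractions $a_i/N$ and $b_{ij}/N$. Each now has error at most $2\tau$. Next clip $b_{ij}$ to the interval (8). After division by $N$, its endpoints are within $4\tau$ of $\max(0,p_i+p_j-1)$ and $\min(p_i,p_j)$, which enclose $p_{ij}$. Hence $|b_{ij}/N-p_{ij}|\le4\tau$.

Apply Lemma 6.1. The column sums are the same in all the databases, so each marginal on columns $i,j$ is a fixed affine function of their overlap. Its median is the value of that function at $b_{ij}$. The error is at most $2\tau+2\tau+4\tau=\alpha$. □

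### 6.2. *Simulating Arbitrary Summaries at Logarithmic Width*

*Proof of Theorem 1.3(2).* Suppose each predicate depends on at most $k=O(\log d)$ attributes. In deterministic polynomial time, one can construct a set $U\subseteq\{0,1\}^d$ that exhibits every pattern on every $k$ coordinates [16]. Fix $u_0\in U$.

Run the given sanitizer, and encode its summary as a string $z$ of fixed polynomial length. For each $u\in U$ and each bit $z_i$, output the two rows $u_0,u$ in that order if $z_i=0$, and in the reverse order otherwise. This is post-processing, so privacy is unchanged.

For any predicate $c$, the number $W(c)$ of output rows satisfying it does not depend on $z$. If $c$ is not constant, then some $u\in U$ has $c(u)\ne c(u_0)$. The values of $c$ on the pairs belonging to this $u$ reveal all of $z$.

For such a predicate, the aggregator returns 0 on inputs of Hamming weight below $W(c)$, and 1 on inputs of weight above $W(c)$. At weight $W(c)$, it reads off $z$ and returns the original evaluator's answer, clipped to $[0,1]$. It returns 0 if the input encodes no summary. This rule is efficient. It is monotone because distinct strings of equal weight are incomparable. Constant predicates are answered by their value. No answer is less accurate than the original one. □
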